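# Deciding Upward ∀\*∃\* Hyperproperties of Programs over the Ordered Naturals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner, Frenkel, Hofmann and Lohse refute ∀\*∃\* HyperTSL(T) formulas on infinite-state programs by removing some infeasible traces from a Büchi automaton and complementing the result. Their test is sound but incomplete. We replace the complement automaton by a program with counters. Over any theory extended with counters, this gives a sound criterion that holds whenever theirs does. It can also hold when no counterexample is ultimately periodic.

For programs and formulas over the natural numbers with comparisons, constants and congruence tests, but no addition, our construction removes all infeasible traces. In this theory it is a decision procedure for *upward* ∀\*∃\* formulas, in which a universal variable $x$ and an existential variable $y$ are linked only by positive occurrences of $x<y$ and $x\le y$. Temporal operators and nondeterminism are unrestricted. This model checking problem is EXPSPACE-complete, like its finite-state counterpart. One positive occurrence of any of the other four comparisons makes it undecidable, and so does an unrestricted quantifier prefix.

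## 1 Introduction

Hyperproperties [6] relate several executions of a system. Refinement, opacity and generalized noninterference all have the form ∀\*∃\*: every choice of executions must be matched by further executions, called witnesses. To refute such a property, one has to exclude every possible witness. For finite-state systems, this is done by projecting and complementing a Büchi automaton [13].

Finkbeiner, Frenkel, Hofmann and Lohse [12] carried this approach over to software and the logic HyperTSL(T). Their automata read program statements, so an accepted trace may be *infeasible*, meaning that no execution follows it. They remove traces that are inconsistent within $k$ steps, remove infeasible cycles $k'$ times, and project onto the universally quantified executions. Their main theorem states that any feasible trace outside this projection refutes the specification.

This method loses information in two places. The projection keeps the statements and forgets the data. Moreover, the feasible traces of a program need not form an ω-regular language. Either loss can hide a violation for all $k$ and $k'$ (Sec. 5).

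In this paper, we address both losses. The construction applies to arbitrary theories, and it becomes exact in the *order theory*. There, programs read, guess, copy and compare unbounded natural numbers and test their residues, but do not add them. We determine exactly which comparisons between universal and existential variables can be allowed in this theory without losing decidability.

*Overview.* We first study automata whose transitions prescribe the order of old and new register values (Sec. 3). We complement them into programs with counters and bound the space needed to decide inclusion. In Sec. 4, we let the projection retain finitely many observations about the data, including comparisons with a growing clock. We then abstract the witness program into an automaton of the above kind and complement it. Sec. 5 gives two examples, and App. A contains the detailed proofs.

*Contributions.*

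- Over any theory extended with counters, we give a sound refutation criterion that subsumes the one of [12]. It is strictly stronger already in the order theory.
- In the order theory, we turn the implication of [12] into an equivalence for upward ∀\*∃\* formulas, and prove that their model checking problem is EXPSPACE-complete (Thm. 2). This covers generalized noninterference with unbounded secrets and finitely many output values, as well as bounds such as $\forall\pi\exists\pi'.\,\Box(x_\pi\le y_{\pi'})$ between unbounded values.
- We prove that allowing one of $=,\ne,\ge,>$ across the alternation, or allowing arbitrary prefixes, leads to undecidability in the same theory (Thm. 3).

**Related Work.** Existing methods for ∀\*∃\* properties of software use predicate abstraction and games [2], Horn clauses [14], or coinductive proofs [8]. The closest later work on refutation uses symbolic execution [9]. Its relative completeness result concerns violations of invariants that are visible after a bounded number of observations. These methods support richer arithmetic than our decision procedure, and some support asynchronous properties. We know of no earlier decision procedure for our fragment.

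Single-trace verification with order constraints is decidable [5, 10]. Segoufin and Toruńczyk [20] showed that satisfiable sequences of order constraints are recognized by ωB-automata. Exibard, Filiot and Khalimov [11] characterized these sequences by chains, and our Lemma 3 is a variant of their characterization. Bojańczyk and Colcombet [3] complemented ωB-automata using automata with diverging counters. Decidability of inclusion and the existence of a complement with counters can therefore be derived from [20] and [3]. We give a direct construction, which also yields the space bound.

That construction uses Simon's factorization forests [21] and the stabilization technique of Leung, Kirsten and Colcombet [18, 15, 7]. In particular, the counting argument in Lemma 6 follows Leung and Kirsten. Abstracting transitions by the order of measures is the idea behind size-change termination [17].

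## 2 Preliminaries

*Program automata.* We use the model of [12]. The *variables* are the memory cells and the inputs. A *computation* is a sequence $\zeta_0\zeta_1\cdots$ of assignments, preceded by a fixed initial assignment $\zeta_{-1}$. A *program automaton* $\mathcal P$ is a finite Büchi automaton with all states accepting. Its letters are statements $\mathit{assert}(p)$, $c:=\tau$ and $c:=*$, and its words are called *traces*.

The statement at time $t$ constrains the pair $(\zeta_{t-1},\zeta_t)$. Terms are evaluated in $\zeta_{t-1}$, unassigned cells keep their values, and inputs change arbitrarily. An *execution* is a trace together with a computation that meets these constraints. A trace is *feasible* if it belongs to an execution. The self-composition $\mathcal P^m$ runs $m$ copies of $\mathcal P$ synchronously on disjoint variables.

*HyperTSL(T).* A formula consists of quantifiers over executions followed by an LTL body. The atoms of the body are predicate terms, evaluated at the current time, and update terms, which equate the current value of a cell with the previous value of a term. Unless stated otherwise,
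$$\varphi=\forall\pi_1\dots\forall\pi_m\,\exists\pi_{m+1}\dots\exists\pi_n.\ \psi .$$
The variables of the first $m$ copies are *universal*, and the others are *existential*. A *witness* for an execution of $\mathcal P^m$ is an execution of the remaining copies with which it satisfies $\psi$. A *counterexample* is an execution of $\mathcal P^m$ without a witness.

**Definition 1.** A *filter* is a Büchi automaton that accepts the trace of every execution of $\mathcal P^m$ that has a witness. The *trivial filter* accepts all traces.

Write $\mathcal O_{k,k'}$ for the projected automaton of [12]. Theorem 5 of [12] states that $\mathcal P\not\models\varphi$ if $\mathcal P^m\setminus\mathcal O_{k,k'}$ has a feasible trace. Its proof shows that $\mathcal O_{k,k'}$ is a filter, which is the only property of this automaton that we use.

*Büchi programs.* A *Büchi program* $\mathcal A$ is a finite Büchi automaton whose transitions carry a letter and a *guard*. A guard is a quantifier-free formula over the old and new values of finitely many variables. Besides variables of the theory, we allow *counters*, which range over $\mathbb N$ and support $0$, $+1$ and comparisons. The language $\mathcal L(\mathcal A)$ consists of the words with an accepting run whose guards are met by some computation.

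A guard can be executed by guessing the new values, asserting the guard, and copying the values. Hence nonemptiness of $\mathcal L(\mathcal A)$ is an instance of the feasibility problem on which [12] relies.

### 2.1 The Order Theory

In the *order theory*, variables range over $\mathbb N$ and numerical terms are variables or constants. Predicates are Boolean combinations of comparisons between terms and congruences $x\equiv c\pmod d$ with constants $c$ and $d\ge1$. Numbers are written in binary. We regard the Boolean connectives inside the predicate terms of $\psi$ as connectives of $\psi$.

**Definition 2.** An atom is *mixed* if it contains a universal and an existential variable. The formula $\varphi$ is *upward* if every mixed atom has the form $x<y$ or $x\le y$, with $x$ universal and $y$ existential, and occurs under an even number of negations.

Atoms within one quantifier block are unrestricted. If a cell $c$ takes values in a known finite set, then $c_\pi=c_{\pi'}$ can be written without mixed atoms, as $\bigvee_a(c_\pi=a\wedge c_{\pi'}=a)$.

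Let $C$ be the largest constant or initial value in $\mathcal P$ and $\varphi$, and let $D\ge1$ be the product of the moduli. Two tuples of naturals are *similar* if they order their entries in the same way and corresponding entries $a,b$ satisfy
$$\min(a,C+1)=\min(b,C+1)\qquad\text{and}\qquad a\equiv b\pmod D .$$
Two computations are similar if their pairs $(\zeta_{t-1},\zeta_t)$ are similar for every $t\ge0$. Similar computations match the same traces and satisfy the same atoms at every time.

## 3 Order Automata and Their Complements

**Definition 3.** An *order automaton* with $r$ registers is a finite Büchi automaton whose transitions carry a letter and a total preorder on the $r$ old and $r$ new register values. It accepts a word if some accepting run on that word has preorders that are realized by a sequence of valuations in $\mathbb N^r$. The initial valuation is arbitrary.

These languages need not be ω-regular. For example, one register can stay constant while another grows below it and is occasionally reset. This forces the distances between resets to be bounded.

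**Theorem 1.**

1. *From an order automaton, one can construct a Büchi program that uses only counters and accepts the complement language.*
2. *Inclusion between two order automata with at most $r$ registers is decidable in space polynomial in their sizes and in $2^{r^2}$.*

The proof is given in App. A.1–A.3. It first reduces realizability to a Büchi condition and a boundedness condition. It then shows that a word is rejected exactly if it splits as $v\,w_1w_2\cdots$, where $w_j$ consists of suitable nested loops, each with at least $j$ iterations. Counters can check these iteration counts. A bound on the nesting depth gives the space bound.

## 4 Model Checking ∀\*∃\* HyperTSL(T)

### 4.1 Observing the Universal Executions

We add a counter $z$, the *clock*. It starts at $0$ and increases by an arbitrary positive amount in each step, so $z_t\ge t+1$.

An *observation* is a finite partition of the pairs of old and new assignments to the universal variables and $z$, defined by quantifier-free formulas. In the order theory, the *canonical observation* is the partition into similarity classes. The *word* of an execution of $\mathcal P^m$ with a clock lists, for each step, the statements executed and the class of the step.

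Fix an observation and a filter $\mathcal O$. We construct two Büchi programs.

- $\mathcal U$ runs $\mathcal P^m$ and the clock. Its guards check that the word being read is the word of this execution.
- $\mathcal W$ does the same. In parallel it runs the other $n-m$ copies, the filter $\mathcal O$, and a Büchi automaton for $\psi$ whose labels are checked by the guards. It requires both Büchi conditions, combined by a flag.

Thus $\mathcal L(\mathcal U)$ consists of the words of all executions. By Def. 1, $\mathcal L(\mathcal W)$ consists of the words of those executions that have a witness.

**Lemma 1.** *If $\mathcal L(\mathcal U)\not\subseteq\mathcal L(\mathcal W)$, then $\mathcal P\not\models\varphi$. The converse holds in the order theory if $\varphi$ is upward and the observation is canonical.*

The first claim is immediate. The converse needs an argument, because a counterexample may share its word with an execution that has a witness. In App. A.4 we raise some values of a counterexample above the clock, so that every execution with the resulting word is a counterexample.

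### 4.2 Removing Infeasibility

An *abstraction* of a Büchi program $\mathcal A$ consists of a finite partition of its assignments, defined by quantifier-free formulas, and a finite list of $\mathbb N$-valued terms called *measures*. Ranking functions are typical measures.

**Definition 4.** The order automaton $\widehat{\mathcal A}$ has one register per measure. Its states are pairs $(q,\gamma)$ of a state of $\mathcal A$ and a class of the partition. Such a pair is accepting if $q$ is accepting. It is initial if $q$ is initial and $\gamma$ contains the initial assignment.

There is a transition from $(q,\gamma)$ to $(q',\gamma')$ with letter $a$ and preorder $\preceq$ if some pair of assignments in $\gamma\times\gamma'$ satisfies the guard of an $a$-transition from $q$ to $q'$ and orders the old and new measures according to $\preceq$.

Each transition is found by a satisfiability query. Keeping a transition whose query is not answered preserves soundness.

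In the order theory, the *canonical abstraction* takes all variables, including the clock, as measures. Its partition records $\min(x,C+1)$ and $x\bmod D$ for each variable $x$.

**Lemma 2.** *We always have $\mathcal L(\mathcal A)\subseteq\mathcal L(\widehat{\mathcal A})$. In the order theory, with the canonical observation and abstraction, equality holds for $\mathcal A\in\{\mathcal U,\mathcal W\}$.*

*Proof.* Along a computation of $\mathcal A$, the values of the measures realize a run of $\widehat{\mathcal A}$. This gives the inclusion.

For equality, take an accepting run of $\widehat{\mathcal A}$ realized by register values $\nu_t(x)$. If the class at time $t$ prescribes a value at most $C$ for $x$, let $\zeta_t(x)$ be that value. Otherwise let
$$\zeta_t(x)=D\cdot(C+1+\nu_t(x))+\varrho,$$
where $0\le\varrho<D$ is the prescribed residue.

Each transition of the run is justified by some concrete pair of assignments. Registers that are equal in its preorder have equal values in that pair, and hence equal residues. It follows that $(\zeta_{t-1},\zeta_t)$ is similar to that pair. The guards are invariant under similarity, so $\zeta$ meets them. Finally, $\zeta_{-1}$ is the initial assignment, since all initial values are at most $C$. □

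### 4.3 Finding Counterexamples

Let $\mathcal R$ be the product of $\mathcal U$ with the complement of $\widehat{\mathcal W}$ given by Thm. 1. Then
$$\mathcal L(\mathcal R)=\mathcal L(\mathcal U)\setminus\mathcal L(\widehat{\mathcal W}).$$

**Theorem 2.** *Let $\mathcal P$ be a program automaton and $\varphi$ a ∀\*∃\* HyperTSL(T) formula.*

1. *Take any theory, observation, abstraction and filter $\mathcal O$, for example $\mathcal O=\mathcal O_{k,k'}$. Then*
$$\mathcal P^m\setminus\mathcal O\text{ has a feasible trace}\ \Longrightarrow\ \mathcal L(\mathcal R)\ne\emptyset\ \Longrightarrow\ \mathcal P\not\models\varphi .$$
2. *Take the order theory, the canonical observation and abstraction, and the trivial filter. Then $\mathcal L(\mathcal R)=\mathcal L(\mathcal U)\setminus\mathcal L(\mathcal W)$, and emptiness of this language is decidable in exponential space. It is nonempty whenever $\mathcal P^m\setminus\mathcal O'$ has a feasible trace for some filter $\mathcal O'$.*
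3. *If, in the setting of part 2, $\varphi$ is upward, then*
$$\mathcal L(\mathcal R)\ne\emptyset\iff\mathcal P\not\models\varphi .$$
*Model checking upward ∀\*∃\* formulas in the order theory is EXPSPACE-complete.*

*Proof.* (1) Every accepting run of $\widehat{\mathcal W}$ contains an accepting run of $\mathcal O$. So if $\mathcal O$ rejects the trace of an execution, the word of that execution belongs to $\mathcal L(\mathcal R)$. The second implication follows from Lemmas 2 and 1.

(2) The equation is Lemma 2. Every filter accepts the trace underlying each word in $\mathcal L(\mathcal W)$, which gives the last claim.

Again by Lemma 2, $\mathcal L(\mathcal R)$ is empty exactly if $\mathcal L(\widehat{\mathcal U})\subseteq\mathcal L(\widehat{\mathcal W})$. The number $r$ of variables is polynomial in the input size. The self-compositions and the automaton for $\psi$ have exponential size. There are at most $(2r(C+2)D)^{2r}$ similarity classes of steps, and guards can be evaluated directly on these classes. Both order automata can therefore be constructed in exponential time, and Thm. 1 decides the inclusion in exponential space.

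(3) The equivalence and the upper bound follow from part 2 and Lemma 1.

For hardness we use the same source as in the finite-state case [13]. Truth of quantified propositional temporal sentences $\exists\bar p\,\forall\bar q.\,\chi$, with $\chi$ in LTL, is EXPSPACE-complete [22]. Take the program that repeats $\mathit{assert}(\mathit{true})$ and has one input $i$. Negate the sentence, give each proposition $p$ its own trace variable $\pi_p$, and replace $p$ by the atom $i_{\pi_p}=0$. The result is a ∀\*∃\* formula without mixed atoms. It fails exactly if the sentence is true. □

Over a general theory, nonemptiness in part 1 is left to an incomplete feasibility check, as in [12]. Parts 2 and 3 need no such check.

### 4.4 The Limits of Decidability

**Theorem 3.** *In the order theory, model checking is undecidable in each of the following cases.*

1. *The formulas have the form $\forall\pi\exists\pi'.\,\Box\beta$, where $\beta$ has no temporal operators and its only mixed atom is one positive occurrence of $x_\pi\bowtie y_{\pi'}$. Here $\bowtie$ is any fixed member of $\{=,\ne,\ge,>\}$.*
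2. *The quantifier prefix is unrestricted, every atom refers to a single trace variable, and the program is the fixed program $\mathcal P_b$ of Sec. 5.*

See App. A.5 for the proof. Suppose that the mixed atoms of ∀\*∃\* formulas are restricted to positive comparisons from a given set of operators, with the universal variable on the left. By Thms. 2 and 3, model checking in the order theory is decidable exactly if this set is contained in $\{<,\le\}$.

## 5 Demonstration of the Algorithm

Both examples below are upward and lie in the order theory, so Thm. 2 refutes them. Neither can be refuted by any filter, and hence by no choice of $k$ and $k'$ in [12].

**The Need for Data.** Let the program execute $N:=*$ and then repeat $x:=*$, with initial values $0$. Consider $\forall\pi\exists\pi'.\,\Box(x_\pi\le N_{\pi'})$. The program has one trace, and its executions with bounded $x$ have witnesses. Every filter therefore accepts this trace. In contrast, a word of $\mathcal U$ that reports $x\ge z$ from time $1$ on lies outside $\mathcal L(\mathcal W)$.

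**The Need for Counters.** The program $\mathcal P_b$ starts with all cells $0$. It chooses a secret mode by $\mu:=0$ or $\mu:=1$, and executes $N:=*$. It then repeats rounds of four steps, choosing either alternative of its mode in each round. Here $\mathit{skip}$ abbreviates $\mathit{assert}(\mathit{true})$.

| Mode | First alternative | Second alternative |
|---|---|---|
| 0 | $b:=1;\ \mathit{skip};\ \mathit{skip};\ \mathit{skip}$ | $b:=0;\ \mathit{skip};\ \mathit{skip};\ \mathit{skip}$ |
| 1 | $b:=1;\ x:=0;\ \mathit{skip};\ \mathit{skip}$ | $b:=0;\ y:=*;\ \mathit{assert}(x<y\le N);\ x:=y$ |

Mode 0 produces every bit sequence. Mode 1 produces exactly the sequences whose blocks of zeros have bounded length. The following opacity property says that an observer who sees infinitely many ones cannot rule out mode 1:
$$\forall\pi\exists\pi'.\ \Box\Diamond(b_\pi=1)\rightarrow\bigl(\Diamond(\mu_{\pi'}=1)\wedge\Box(b_\pi=1\leftrightarrow b_{\pi'}=1)\bigr).$$
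It is violated by the sequence $1\,0\,1\,00\,1\,000\cdots$, although every finite prefix of this sequence can be produced in mode 1.

Suppose that a filter rejects a feasible trace. Each execution in mode 1 is its own witness, so this trace is in mode 0. The rejected traces in mode 0 form an ω-regular language, which then contains an ultimately periodic trace. That trace is feasible, and it has either finitely many ones or bounded blocks of zeros. Its executions therefore have witnesses, contradicting Def. 1.

## 6 Conclusions

Complementing into programs with counters strengthens the refutation theorem of [12]. In the order theory, it yields a decision procedure of optimal complexity for upward ∀\*∃\* formulas, and no further comparison operator can be added across the alternation.

We make no completeness claim for theories with addition. We also leave open whether formulas with two quantifier alternations and single-trace atoms are decidable in the order theory. The procedure has not been implemented.

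## A Detailed Correctness Proofs

### A.1 From Order Automata to Chain Automata

Consider $r$ registers at times $t\ge-1$. A *node* is a pair $(x,t)$ of a register and a time. Two nodes are *adjacent* if their times differ by at most one. Suppose that each node has a rational value.

- A *descent* is a sequence of successively adjacent nodes along which the value never increases.
- A *chain* is a sequence of nodes at consecutive increasing times whose values never increase (*falling*) or never decrease (*rising*).
- The *weight* of a descent or chain is its number of strict steps.

These notions depend only on the order of adjacent nodes. We use three facts.

**(F1)** If a descent starts at time $s$ and reaches time $t$, its first visits to the times between $s$ and $t$ form a chain, which is falling if $s\le t$. This holds because the descent cannot skip a time, so these first visits occur in order.

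**(F2)** If a set $H$ of nodes contains no infinite falling chain, then the descents inside $H$ from a fixed node reach only finitely many nodes. Otherwise they reach arbitrarily late times. Then (F1) gives arbitrarily long falling chains in $H$ from that node, and König's lemma gives an infinite one.

**(F3)** Let the values be natural numbers. Call a value *persistent* if it occurs at all sufficiently late times. There are at most $r$ persistent values. If $N$ bounds them, then no infinite falling chain stays above $N$, because such a chain is eventually constant.

**Lemma 3.** *Consider a sequence of total preorders on old and new registers in which consecutive preorders agree on their common time. It is realizable in $\mathbb N$ if and only if the nodes can be divided into low and high nodes such that:*

*(i) no step of a descent leads from a low node to a high node;*

*(ii) the chains of low nodes have bounded weight;*

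*(iii) there is no infinite falling chain of high nodes.*

*Proof.* Given a realization, take $N$ as in (F3) and call a node low if its value is at most $N$. All three conditions hold.

Conversely, realize the sequence in $\mathbb Q$, one time after another. Let $B$ be the bound in (ii). We claim that a finite descent of low nodes that visits each time with at most $j$ distinct values has at most $(B+2)^j-1$ distinct values.

For $j=0$, the descent is empty. For $j>0$, apply (F1) to the part between a node of least time and a node of greatest time. This gives a chain that meets every time visited by the descent and has at most $B+1$ values. Delete all nodes with these values from the descent. Since its values are monotone, at most $B+2$ descents remain, and each visits every time with at most $j-1$ values. By induction, the total number of values is at most
$$(B+1)+(B+2)\bigl((B+2)^{j-1}-1\bigr)=(B+2)^j-1 .$$

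Now fix a node $p$. By (i), a descent from $p$ consists of a high part followed by a low part. By (iii) and (F2), the high part stays in a finite set that depends only on $p$. The low part has fewer than $(B+2)^r$ values. Hence the descents from $p$ have a maximal weight $\nu(p)\in\mathbb N$. The map $\nu$ preserves weak and strict inequalities between adjacent nodes, so it realizes the preorders. □

A *chain automaton* with $h$ *tracks* is a finite Büchi automaton, possibly with several initial states, whose transitions also carry graphs. Each graph has edges of weight $0$ or $1$ from $h$ old tracks to $h$ new tracks. Concatenating the graphs along a run gives a layered graph. The *cost* of the run is the supremum of the weights of the paths in this graph, where paths may begin and end anywhere.

An infinite run from an initial state is *successful* if it satisfies the Büchi condition and has finite cost. The language consists of the words with a successful run. Cost is subadditive under concatenation and does not increase when we pass to a factor.

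**Lemma 4.** *An order automaton with state set $Q$ and $r$ registers can be translated into an equivalent chain automaton with $2r$ tracks and at most $2\cdot4^r r^r|Q|$ states.*

*Proof.* The chain automaton simulates a run and stores the preorder on the current registers, so that it can check agreement of consecutive preorders. It guesses the low registers at each time and checks (i) locally.

Each register has a falling track and a rising track. There is an edge from the falling track of $x$ to that of $y$ if the old $x$ and the new $y$ are both low and the former is at least the latter. The edge has weight $1$ exactly if the inequality is strict. Rising tracks are treated symmetrically. Finite cost is then condition (ii).

For (iii), we use the breakpoint construction [19]. The automaton stores a set $J$ of high registers, initially empty. If $J$ is empty, its successor is the set of all new high registers. Otherwise its successor consists of the new high registers that are at most some old register in $J$. By König's lemma, $J$ is empty infinitely often exactly if (iii) holds. One flag combines this with the original Büchi condition. Lemma 3 gives the equivalence. □

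### A.2 Types and Parses

Fix a chain automaton $\mathcal C$ with state set $Q$ and $h$ tracks. The *type* of a nonempty finite run is a tuple $(p,M,f,q)$, defined as follows.

- $p$ and $q$ are the first and last states.
- $f$ is $1$ if some transition enters an accepting state, and $0$ otherwise.
- $M_{ij}\in\{-\infty,0,1\}$ is the maximal weight, capped at $1$, of a path across the whole run from track $i$ to track $j$. It is $-\infty$ if there is no such path.

Let $S$ be the set of all such tuples, so $|S|=2|Q|^2\,3^{h^2}$. Types with matching states are multiplied by taking the capped max-plus product of the matrices and the disjunction of the flags. This corresponds to concatenation of runs.

An idempotent type is *stable* if no diagonal entry of its matrix is $1$. It is *good at $q$* if it is stable and has the form $(q,M,1,q)$.

**Lemma 5.** *Let a run consist of $j$ pieces of the same idempotent type $e$.*

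1. *If $e$ is not stable, the cost of the run is at least $j$.*
2. *If $e$ is stable and each piece has cost at most $N$, the cost of the run is at most $(h+2)N$.*

*Consequently, a run from an initial state that consists of a finite prefix and infinitely many pieces of type $e$ is successful if and only if $e$ is good and the costs of the pieces are bounded.*

*Proof.* For (1), follow a positive path from a track to itself through every piece.

For (2), consider the pieces that a given path crosses completely and with positive weight. The path cannot enter two of them on the same track, since a power of $e$ would then have a diagonal entry $1$. So there are at most $h$ such pieces, and at most two pieces are crossed partially. □

For $X,Y\subseteq S$, let $XY$ be the set of defined products. For idempotent $X$, that is, $XX=X$, put
$$X^\sharp=X\cdot\{e\in X\mid e\text{ is a stable idempotent}\}\cdot X .$$
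Then $X^\sharp\subseteq X$ and $XX^\sharp=X^\sharp X=X^\sharp$. The set $X^\sharp$ is idempotent, since $aeb=(aee)(eeb)$.

Let $S^1$ be $S$ with an identity adjoined. For $s,t\in S^1$, write $s\to_X t$ if $t\in sX$. This relation determines $X$, and products of sets correspond to compositions of relations. If $X$ is idempotent, then $\to_X$ is transitive. The elements $s$ with $s\to_X s$ then fall into *classes* of mutually related elements. Let $c(X)\le|S|$ be the number of these classes.

**Lemma 6.** *Let $X$ and $Y$ be idempotent.*

1. *If $Y=AXB$ with $A,B\subseteq S^1$, then $c(Y)\le c(X)$.*
2. *If $X^\sharp\ne X$, then $c(X^\sharp)<c(X)$.*

*Proof.* Since $X$ equals all its powers, every edge $s\to_X t$ expands into a path long enough to repeat an element. It therefore factors as $s\to_X p\to_X t$ with $p\to_X p$.

(1) Choose one element $s$ in each class of $Y$. Factor its loop as $s\to_{AX}p_s\to_{XB}s$ with $p_s\to_X p_s$. If $p_s$ and $p_{s'}$ lie in the same class of $X$, then $s\to_Y s'$ and $s'\to_Y s$. So distinct classes of $Y$ give distinct classes of $X$.

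(2) Every class of $X^\sharp$ lies in a class of $X$. Since $XX^\sharp X=X^\sharp$, it is that entire class. If $c(X^\sharp)=c(X)$, then every $p$ with $p\to_X p$ also has $p\to_{X^\sharp}p$. The factorization above then gives $X\subseteq XX^\sharp X=X^\sharp$. □

Fix a morphism $g$ from nonempty words to a finite semigroup. It will be trivial for complementation and will describe the second automaton for inclusion.

A *value* is a triple $(X,T,u)$, where $X\subseteq S$, $T\subseteq Q\times Q$, and $u$ belongs to that semigroup. Values form a finite semigroup under componentwise multiplication. The value of a letter $a$ consists of the set of types of the $a$-transitions, the relation on states that they define, and $g(a)$.

**Definition 5.** A *$K$-parse* of a nonempty word splits it into *items*. An item is a letter or a *loop*. A loop consists of at least $K$ *parts*, which are words with $K$-parses of one common idempotent value $(X,T,u)$. The value of the loop is $(X^\sharp,T,u)$. The value of a parse is the product of the values of its items. Its *depth* is the nesting depth of its loops.

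The last two components of the value are always the reachability relation of the word and its image under $g$. A $K$-parse is also a $K'$-parse for $K'\le K$. We say that a word *realizes* $(X,T,u)$ *at cost $N$* if every element of $X$ is the type of a run on that word with cost at most $N$.

**Lemma 7.** *For every $N$ there is a $K$ with the following property. If a word has a $K$-parse of value $(X,T,u)$, then every run on it of cost at most $N$ has its type in $X$.*

*Proof.* By Ramsey's theorem, choose $K$ such that every coloring of the pairs from $K-1$ points with $|S|$ colors has a homogeneous set of size $N+3$. We use induction on the parse. Letters and products are immediate.

Consider a loop whose parts have first component $Y$. By induction, the run has a type in $Y$ on each part, and hence on every nonempty sequence of consecutive parts. Color each pair of inner boundaries between parts by the type of the run between them. We obtain $N+2$ consecutive pieces of one idempotent type $e\in Y$, preceded and followed by at least one part. By Lemma 5, $e$ is stable. So the type of the whole run lies in $YeY\subseteq Y^\sharp$. □

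**Lemma 8.** *For every $K\ge3$ there is an $N$ such that every nonempty word has a $K$-parse of depth at most $|S|$ whose value it realizes at cost $N$.*

*Proof.* We proceed in stages. At stage $j$, the word is divided into *blocks* with the following properties.

(a) Each block has a $K$-parse of depth at most $j$ and realizes its value at cost $N_j$, where $N_j$ does not depend on the word.

(b) If the product of the values of some consecutive blocks is an idempotent $(X,T,u)$, then $c(X)\le|S|-j$.

At stage $0$, the blocks are the letters and $N_0=1$.

A *segment* is a sequence of consecutive blocks, and its value is the product of their values. A segment is *wild* if it splits into $K$ nonempty segments of one idempotent value $(X,T,u)$ with $X^\sharp\ne X$. It is *tame* if it contains no wild segment.

*Tame segments.* We claim that every nonempty tame segment realizes its value at a cost $N'_j$ that does not depend on the word. By Simon's theorem [21], the segment has a factorization tree whose height is bounded in terms of the semigroup of values. The leaves are its blocks. Every inner node has two children, or has children that all share one idempotent value.

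Suppose that the children of a node realize their values at cost $L$. If there are fewer than $K$ children, the node realizes its value at cost $KL$. Otherwise the children share an idempotent value $(X,T,u)$, and tameness gives $X=X^\sharp$. Every element of $X$ is then a product $aeb$ with $a,e,b\in X$ and $e$ a stable idempotent. Choose a run of type $a$ on the first child, of type $b$ on the last, and of type $e$ on all others, each of cost at most $L$. By Lemma 5, their concatenation has cost at most $(h+4)L$. Induction on the height proves the claim.

*The next stage.* If the whole word is tame, we concatenate the parses of its blocks and are done.

Otherwise, let $\beta_1$ be the shortest among the wild segments that end first. Repeating this choice on the blocks after $\beta_1$ gives a decomposition
$$\gamma_1\beta_1\,\gamma_2\beta_2\cdots\gamma_\ell\beta_\ell\,\gamma_{\ell+1},\qquad \ell\ge1 .$$
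The $\beta_i$ are wild, and the $\gamma_i$ are tame and possibly empty. By the choice of $\beta_i$, each of its $K$ parts is tame.

Parse $\beta_i$ as a loop. If its parts have value $(X,T,u)$, then $\beta_i$ realizes $(X^\sharp,T,u)$ at cost $KN'_j$, because $X^\sharp\subseteq X=X^K$. Take the words $\gamma_i\beta_i$ as the new blocks, appending $\gamma_{\ell+1}$ to the last one. This gives (a) with $N_{j+1}=(K+2)N'_j$.

The first component of any product of new blocks has the form $AX^\sharp B$, where $X$ comes from a wild segment. By Lemma 6(2) and (b), $c(X^\sharp)\le|S|-j-1$. Lemma 6(1) now gives (b) for stage $j+1$.

At stage $|S|$, a wild segment would give $c(X^\sharp)<0$. So the process stops by that stage. □

Let $R\subseteq Q$, and let $\alpha=(X,T,u)$ be an idempotent value. The pair $(R,\alpha)$ is *rejecting* if $T(R)\subseteq R$ and $X$ contains no type that is good at a state in $R$. For a finite word $v$, let $R_v$ be the set of states reachable on $v$ from an initial state.

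**Lemma 9.** *An infinite word $w$ is rejected by $\mathcal C$ if and only if there are a factorization $w=v\,w_1w_2\cdots$ and a value $\alpha$ such that $(R_v,\alpha)$ is rejecting and each $w_j$ has a $j$-parse of depth at most $|S|$ and value $\alpha$.*

*Proof.* Write $\alpha=(X,T,u)$.

($\Leftarrow$) Suppose that $w$ has a successful run. Its states at the boundaries of the $w_j$ lie in $R_v$. By Lemma 7, its type on $w_j$ lies in $X$ for all large $j$. By Ramsey's theorem, a suffix of these factors can be grouped into pieces of one idempotent type $e$. Since $X$ is idempotent, $e\in X$. By Lemma 5, $e$ is good at a state in $R_v$, a contradiction.

($\Rightarrow$) Choose $p\ge1$ such that the $p$-th power of every value is idempotent. We construct infinite sets $\mathbb N=H_2\supseteq H_3\supseteq\cdots$ of positions.

For $K\ge3$, let $N_K$ be the bound of Lemma 8. Color each pair $i<i'$ in $H_{K-1}$ by the value that Lemma 8 provides for the factor $w[i,i')$. Take an infinite homogeneous set, and let $H_K$ consist of every $p$-th element of it.

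A factor between two positions of $H_K$ splits into $p$ factors of the homogeneous color. Let $\alpha_K$ be the $p$-th power of this color. Every such factor then has a $K$-parse of depth at most $|S|$ with the idempotent value $\alpha_K$, and realizes this value at cost $pN_K$.

Some value $\alpha$ equals $\alpha_K$ for infinitely many indices $K_1<K_2<\cdots$. Choose positions $i_0<i_1<\cdots$ with $i_0\in H_{K_1}$ and $i_j\in H_{K_j}$ for $j\ge1$. Put $v=w[0,i_1)$ and $w_j=w[i_j,i_{j+1})$. Both ends of $w_j$ lie in $H_{K_j}$ and $K_j\ge j$, so $w_j$ has the required parse.

It remains to show that $(R_v,\alpha)$ is rejecting. We have $R_v=T(R_{w[0,i_0)})$ and $T$ is idempotent, so $T(R_v)=R_v$. Suppose that some $e\in X$ is good at a state $q\in R_v$. Cut the suffix after $v$ at all positions of $H_{K_1}$. Each piece has a run of type $e$ and cost at most $pN_{K_1}$. Together with a run on $v$ to $q$, these form a successful run by Lemma 5. This contradicts the rejection of $w$. □

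### A.3 Proof of Theorem 1

By Lemma 4, we may work with chain automata. Their numbers of types are polynomial in the sizes of the order automata and in $2^{r^2}$.

*Complementation.* Take $g$ trivial. The Büchi program guesses the factorization of Lemma 9. It computes $R_v$ by the subset construction, guesses $\alpha$ such that $(R_v,\alpha)$ is rejecting, and parses each $w_j$ from left to right.

At most $|S|$ loops are open at any time. For each open loop, the finite control stores the value required of its parts and the product of the items read in the current part. It also stores the product at the outermost level. One counter per open loop counts the completed parts, and one further counter holds $j$. A loop may be closed only if its count is at least $j$.

A factor may end when no loop is open and the outermost product is $\alpha$. The program then increments $j$ and visits an accepting state. Only boundedly many of these operations occur around each letter, so they fit into one transition. By Lemma 9, the program accepts the complement language.

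*Inclusion.* We decide whether $\mathcal L(\mathcal B)\subseteq\mathcal L(\mathcal C)$. Take the transitions of $\mathcal B$ as a new alphabet, and let $\mathcal C$ read a transition as it would read its letter. Let $g$ map a sequence of transitions to its type in $\mathcal B$ if it is a run, and to a zero element otherwise.

An *expression* is built from letters by concatenation and $\sharp$. The operation $\sharp$ may be applied only to an expression with an idempotent value $(X,T,u)$ in which $u$ is a stable type of $\mathcal B$. The result has value $(X^\sharp,T,u)$. We claim that inclusion fails if and only if there are

- a finite run $v$ of $\mathcal B$ from an initial state to a state $q$, and
- an expression of $\sharp$-depth at most $|S|$ with a value $\alpha=(X,T,u)$,

such that $(R_v,\alpha)$ is rejecting and $u$ is good at $q$.

Given these objects, obtain $w_j$ by replacing each $\sharp$ with the $j$-th power. Then $w_j$ has a $j$-parse of value $\alpha$, and it is a run of $\mathcal B$ of type $u$. By Lemma 5(2) and induction on the expression, its cost in $\mathcal B$ is bounded independently of $j$. So $v\,w_1w_2\cdots$ is a successful run of $\mathcal B$ by Lemma 5, and $\mathcal C$ rejects it by Lemma 9.

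Conversely, let $\mathcal C$ reject a successful run of $\mathcal B$ of cost $L$, and factor this run by Lemma 9. All $w_j$ have the same idempotent type $u$ in $\mathcal B$. By Lemma 5, $u$ is good at the last state of $v$. Fix $j>L$. In every loop of the parse of $w_j$, the parts have a stable type in $\mathcal B$, by Lemma 5(1). Recursively replacing each loop by $\sharp$ applied to its first part gives an expression of value $\alpha$ and depth at most $|S|$. This proves the claim.

A nondeterministic algorithm guesses $v$ letter by letter, storing only $q$ and $R_v$. It then guesses and evaluates the expression from left to right, using a stack of at most $|S|+1$ values. Each value needs $|S|+|Q|^2$ bits and one type of $\mathcal B$. Savitch's theorem gives a deterministic algorithm within the stated space bound. □

### A.4 Proof of Lemma 1

We regard the variables of a computation as registers and use the notions of App. A.1.

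**Lemma 10.** *Let $\zeta$ be a computation over $\mathbb N$, and let $N\ge C$ bound its persistent values. Let $b$ map nodes to $\mathbb N$ and be bounded on the nodes of value at most $N$. Then there is a computation $\zeta^*$ similar to $\zeta$ such that $\zeta^*(p)\ge b(p)$ whenever $\zeta(p)>C$.*

*Proof.* By (F3) and (F2), the descents from a node $p$ reach only finitely many nodes of value above $N$. So $b$ has a maximum $\bar b(p)$ on all nodes reached by these descents, including $p$ itself. Put
$$\zeta^*(p)=\begin{cases}\zeta(p)&\text{if }\zeta(p)\le C,\\ \zeta(p)+D\,\bar b(p)&\text{otherwise.}\end{cases}$$
This preserves the residues and the values up to $C$, including the initial values. If $p$ and $q$ are adjacent and $\zeta(p)\ge\zeta(q)$, then $\bar b(p)\ge\bar b(q)$. Hence equalities and strict inequalities between adjacent nodes are preserved as well. □

We now prove the converse in Lemma 1. Let $\varphi$ be upward, let $\zeta$ be the computation of a counterexample, and let $N\ge C$ bound its persistent values.

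*Choosing the word.* Apply Lemma 10 with $b(x,t)=t+1$ if $\zeta_t(x)>N$, and $b(x,t)=0$ otherwise. The result $\zeta^*$ matches the same trace as $\zeta$. Let $w\in\mathcal L(\mathcal U)$ be the word of this execution with the clock $z_t=t+1$.

Suppose that $w\in\mathcal L(\mathcal W)$. Then some computation $\zeta'$ with a clock $z'$ has the word $w$ and a witness $\xi$. As the observation is canonical, $\zeta'$ is similar to $\zeta^*$, and hence to $\zeta$. The word also records comparisons with the clock, so
$$\zeta_t(x)>N\quad\Longrightarrow\quad\zeta'_t(x)\ge z'_t\ge t+1. \tag{1}$$
We turn $\xi$ into a witness for $\zeta$.

*Raising the witness.* Let $M\ge C$ bound the persistent values of $\xi$. For an existential variable $y$, put
$$b'(y,t)=1+\max\{\zeta_t(x)\mid x\text{ is universal and }\zeta'_t(x)\le\xi_t(y)\},$$
where $\max\emptyset=0$.

Suppose that $\xi_t(y)\le M$. By (1), every $x$ in this maximum satisfies $\zeta_t(x)\le N$ or $t<M$. Only finitely many nodes have $t<M$, so $b'$ is bounded on the nodes of value at most $M$. Lemma 10 gives a computation $\xi^*$ similar to $\xi$ with $\xi^*_t(y)\ge b'(y,t)$ whenever $\xi_t(y)>C$. By similarity, $\xi^*$ belongs to an execution of the existential copies.

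*Comparing the atoms.* Every atom that is not mixed has the same truth values on $(\zeta',\xi)$ and $(\zeta,\xi^*)$, by similarity. Consider a mixed atom $x<y$ or $x\le y$ that holds on $(\zeta',\xi)$ at time $t$.

- If $\xi_t(y)\le C$, then also $\zeta'_t(x)\le C$. Both values are the same in $(\zeta,\xi^*)$, so the atom still holds.
- Otherwise $\xi^*_t(y)\ge b'(y,t)>\zeta_t(x)$, so the atom holds again.

Mixed atoms occur only positively, and conjunction, next and until are monotone. Hence $(\zeta,\xi^*)$ satisfies $\psi$. This contradicts the choice of $\zeta$, so $w\notin\mathcal L(\mathcal W)$. □

### A.5 Proof of Theorem 3

*Part 1.* It is undecidable whether a nondeterministic finite automaton with integer transition weights has an accepting run of total weight at most $0$ on every nonempty word [16, 1].

Given such an automaton, let $E\ge1$ bound the absolute values of its weights, and replace each weight $c$ by $E-c\ge0$. Let $G(w)$ be the largest new weight of an accepting run on $w$, or $0$ if there is no such run. The question becomes whether $G(w)\ge E|w|$ for all nonempty $w$.

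We construct a program whose cells start at $0$ and which works in rounds. Each round begins by assigning to a cell $\ell$ the code of a letter or, except in the first round, of an end marker. This is the only branching. The control state stores the set of automaton states reachable on the letters chosen so far. There is a cell $x_q$ for each automaton state $q$, and a cell $y$.

On a letter $a$, the program guesses new values $\hat x_q$ and $\hat y$. It asserts $\hat y\ge y+E$, and it asserts $\hat x_q\ge x_p+c$ for every $a$-transition of new weight $c$ from a reachable state $p$ to $q$. It then copies the new values to $x_q$ and $y$. These assertions need no addition: a gap of at least $c$ is enforced by $c$ strict comparisons through guessed intermediate values, or by $\ge$ if $c=0$.

On the end marker, the program guesses $u$ and asserts $u\ge x_q$ for every reachable final state $q$. It executes $v:=*;\ \mathit{assert}(u<v)$, sets $\mathit{done}:=1$, and then repeats $v:=*;\ \mathit{assert}(u<v)$ forever.

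By induction on $w$, the least possible value of $x_q$ for a reachable $q$ is the largest new weight of a run on $w$ to $q$, and these least values can be attained together. So after the word $w$, the possible final values of $(u,y)$ are exactly those with $u\ge G(w)$ and $y\ge E|w|$. Also, in every execution, $v>u$ whenever $\mathit{done}=1$. Consider
$$\forall\pi\exists\pi'.\ \Box\Bigl(\bigwedge_a(\ell_\pi=a\leftrightarrow\ell_{\pi'}=a)\ \wedge\ (\mathit{done}_\pi=1\rightarrow\eta)\Bigr),$$
where $a$ ranges over all codes and $\eta$ is one of
$$u_\pi=y_{\pi'},\qquad u_\pi\ge y_{\pi'},\qquad v_\pi>y_{\pi'},\qquad v_\pi\ne y_{\pi'} .$$
The first conjunct forces both executions to follow the same control path.

Suppose that $G(w)\ge E|w|$ for all nonempty $w$. An execution that never chooses the end marker is its own witness. Any other execution has a witness with the same word and with final value $y_{\pi'}=u_\pi$. This works for all four choices of $\eta$.

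Now suppose that $G(w)<E|w|$ for some $w$. Let $\pi$ read $w$, choose $u=G(w)$, and let $v$ run through all numbers above $u$ after $\mathit{done}$ is set. Each choice of $\eta$ forces $y_{\pi'}\le u_\pi<E|w|$, which is impossible. So the formula holds exactly if $G(w)\ge E|w|$ for all nonempty $w$.

*Part 2.* Let $U_1(X)$ state that the distances between consecutive elements of $X\subseteq\mathbb N$ are unbounded. Monadic second-order logic over $(\mathbb N,+1)$ extended with $U_1$ is undecidable [4]. As usual, we may assume that sentences use only set variables and the atoms $X\subseteq Y$, $X+1\subseteq Y$ and $U_1(X)$.

An execution of $\mathcal P_b$ represents the set of rounds in which it assigns $1$ to $b$. Every set is represented. The executions in mode 1 represent exactly the infinite sets with bounded distances. Replace each set variable $X$ by a trace variable of the same name, and translate the atoms as follows:
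$$\begin{aligned}
X\subseteq Y&\ \mapsto\ \Box(b_X=1\rightarrow b_Y=1),\\
X+1\subseteq Y&\ \mapsto\ \Box(b_X=1\rightarrow\bigcirc^4\,b_Y=1),\\
U_1(X)&\ \mapsto\ \Box\Diamond(b_X=1)\wedge\neg\exists\pi.\bigl(\Diamond(\mu_\pi=1)\wedge\Box(b_X=1\leftrightarrow b_\pi=1)\bigr).
\end{aligned}$$
No quantifier occurs under a temporal operator, so the result has an equivalent prenex form. This is a HyperTSL(T) formula in which every atom refers to one trace variable. The program $\mathcal P_b$ satisfies it exactly if the original sentence is true. □
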